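# The Exact Power of Lagrangian Oracles for Submodular Maximization under Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In *submodular maximization under submodular cover* (SMSC), we maximize a monotone submodular function $f$ over the size-$k$ sets on which a second such function $g$ reaches a $\beta$ fraction of its optimum. Ohsaka and Matsuoka solved SMSC almost optimally with an oracle that maximizes sums of *truncations* of $f$ and $g$. We determine what can be achieved with an exact oracle for their *weighted sums*. Up to an arbitrarily small constant loss, a bi-criteria guarantee $[\sigma,\rho]$ valid for all $\beta$ is attainable with polynomially many oracle calls and function evaluations if and only if

$$\sqrt{1/\sigma-1}+\sqrt{1/\rho-1}\ge 1\quad\text{and}\quad \sigma\rho\le 4\,(1-\max\{\sigma,\rho\}).$$

In particular, the best common factor is $4/5$. Our algorithm is deterministic and calls the oracle $\mathcal O(\log\epsilon^{-1})$ times for a loss of $\epsilon$. Outside this region, randomized black-box algorithms need exponentially many queries for some $\beta$. This holds even if a query may maximize any convex function of polynomially many values of $f$ and $g$ under arbitrary known constraints.

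## 1 INTRODUCTION

**Background.** Given monotone submodular functions $f$ and $g$, a threshold $\beta$, and a size $k$, SMSC asks for

$$S^*\in\operatorname*{argmax}_{|S|=k}\ \{f(S): g(S)\ge\beta\,\mathrm{OPT}_g\},\qquad \mathrm{OPT}_g=\max_{|S|=k}g(S).$$

A size-$k$ set $S$ is a $[\sigma,\rho]$-*approximation* if $f(S)\ge\sigma f(S^*)$ and $g(S)\ge\rho\beta\,\mathrm{OPT}_g$.

Ohsaka and Matsuoka [2021] introduced this problem and reduced it to ordinary submodular function maximization (SFM), for which good solvers exist. From a $(1-\epsilon)$-approximation oracle for SFM they obtain a $[1-3\epsilon,1-3\epsilon]$-approximation. Their reduction uses two operations that preserve submodularity: nonnegative linear combination and truncation.

They also discuss a reduction without truncation, namely bisection on the multiplier in $f+\lambda g$. Their Observation 3 rejects it with a three-element example in which every maximizer of $f+\lambda g$ has $f=0$ or $g=0$. That example, however, only defeats algorithms that output one of the oracle's answers. An algorithm could also combine several answers, delete or fix elements, or attach prices to them. This leads to our question:

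> *How well can SMSC be approximated by an arbitrary algorithm that can maximize linear combinations of $f$ and $g$ exactly?*

**Our Contributions.** We give the complete answer for guarantees that hold for all $\beta$. For $\sigma,\rho\in(0,1]$, write $\hat\sigma=1/\sigma-1$ and $\hat\rho=1/\rho-1$, and define

$$\mathcal R\triangleq\Big\{(\sigma,\rho)\in(0,1]^2:\ \sqrt{\hat\sigma}+\sqrt{\hat\rho}\ge1,\quad \sigma\le4\hat\rho,\quad \rho\le4\hat\sigma\Big\}.\tag{1}$$

- **Algorithm (Theorem 4).** For $(\sigma,\rho)\in\mathcal R$ and fixed $\epsilon>0$, Lagrangian bisection followed by a recombination step gives a $[\sigma-\epsilon,\rho-\epsilon]$-approximation. It runs in deterministic polynomial time with $\mathcal O(\log\epsilon^{-1})$ calls to an exact oracle.
- **Lower bound (Theorem 7).** For $(\sigma,\rho)\notin\mathcal R$, there is a $\beta$ at which a $[\sigma,\rho]$-approximation requires exponentially many queries. The bound allows randomization and the much stronger *convex queries* of Definition 2, provided that their width is polynomial.

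The boundary of $\mathcal R$ consists of three arcs, which meet near $(0.758,0.841)$ and $(0.841,0.758)$. Some of its points are listed below.

| $\rho$ | 0.5 | 0.8 | 0.9 | 0.97 | 0.99 |
|---|---|---|---|---|---|
| best $\sigma$ (rounded) | 0.889 | 0.8 | 0.444 | 0.124 | 0.040 |

Thus the Lagrangian approach is more useful than Observation 3 suggests, but it cannot replace truncation. With truncation, a $0.99$-approximation oracle guarantees $[0.97,0.97]$. Without it, an *exact* oracle cannot guarantee $[0.13,0.97]$, or $[\sigma,1]$ for any constant $\sigma>0$.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the oracles. Section 4 gives the algorithm, and Section 5 proves the matching lower bound.

## 2 RELATED WORK

### 2.1 SEVERAL SUBMODULAR OBJECTIVES

The use of truncated sums goes back to Krause, McMahan, Guestrin, and Gupta [2008]. Wang, Li, Bonchi, and Wang [2022] applied it to a fairness variant of SMSC.

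For a constant number of objectives with given attainable targets, Chekuri, Vondrák, and Zenklusen [2010] reach a $(1-1/\mathrm e-\epsilon)$ fraction of every target using function evaluations alone. This factor is optimal even for one objective [Nemhauser and Wolsey, 1978]. Udwani [2018] and Spaeh and Miyauchi [2025] gave faster algorithms for large $k$. One of Udwani's algorithms repeatedly maximizes weighted sums, and it loses a factor of $1-1/\mathrm e$ when it merges the answers.

### 2.2 LAGRANGIAN ORACLES AND HARD INSTANCES

Combining the two solutions on either side of a critical multiplier is a classical technique; see, e.g., Ravi and Goemans [1996]. The closest precedent for our algorithm is due to Badanidiyuru, Dobzinski, and Oren [2012]. They relax the size constraint of SFM by a demand oracle and combine two answers into an $8/9$-approximation. They also prove a matching integrality gap. By planting a good set, they obtain query lower bounds that are tight for subadditive functions.

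Our hard functions have prescribed values on exponentially many nearly disjoint sets. Dobzinski and Vondrák [2013] introduced *multi-peak* submodular functions, which are large on such sets. Balcan and Harvey [2011] constructed matroid rank functions that are small on such sets. Obtaining hard set functions from smooth functions with nonpositive second derivatives is also standard [Vondrák, 2013].

The present work differs from these studies in two respects.

- Our relaxed constraint is itself submodular, and we determine the whole trade-off. Once an oracle supplies $\mathrm{OPT}_g$, the algorithms in Section 2.1 give the common factor $1-1/\mathrm e-\epsilon$. We raise it to $4/5-\epsilon$ and prove that this is optimal.
- Our lower bound needs high and low sets in the same function, a value near $1-1/\mathrm e$ away from them, and control over all their mixtures. Lemma 5 provides such functions.

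## 3 PRELIMINARIES

**Notations.** The ground set $V$ has $n$ elements, $[N]=\{1,\dots,N\}$, and $t^+=\max\{t,0\}$. Set functions are nonnegative. A function $h$ is *monotone* if adding an element never decreases it. It is *submodular* if

$$h(S\cup\{u\})+h(S\cup\{v\})\ge h(S)+h(S\cup\{u,v\})$$

for all $S$ and all distinct $u,v\notin S$. We write $\mathrm{OPT}_h=\max_{|S|=k}h(S)$ and assume $\beta\in[0,1]$.

**Optimization Oracles.** Our algorithm uses function evaluations and the following oracle.

**Definition 1.** *A* Lagrangian oracle *takes weights $\lambda_f,\lambda_g\ge0$ and returns an arbitrary size-$k$ maximizer of $\lambda_ff+\lambda_gg$.*

Our lower bound permits more general queries.

**Definition 2.** *A* convex query of width $p$ *is a finite ordered list of options. An option consists of sets $S_1,\dots,S_p\subseteq V$ and a convex function $\Phi:\mathbb R^{2p}\to\mathbb R$. Its score is*

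$$\Phi\big(f(S_1),g(S_1),\dots,f(S_p),g(S_p)\big).$$

*The answer is the first option of maximum score, together with its $2p$ function values.*

The algorithm chooses the list and its order, and the list may be arbitrarily long. Function evaluations, Lagrangian calls, and demand queries all have width one. A query of width $p$ can maximize

$$X\mapsto c(X)+\sum_{j=1}^p\big(\lambda_jf(\pi_j(X))+\lambda'_jg(\pi_j(X))\big)$$

over any known finite domain, for any known function $c$ and set-valued maps $\pi_j$. This covers sums of restrictions and contractions of $f$ and $g$, duplicated elements, and side constraints. Sums of truncations are not covered, because $\min\{1,\cdot\}$ is concave.

**Probabilistic Tools.** Let $X$ contain each element of $A$ with probability $a$, and let $Y$ contain each element of $B$ with probability $b$, all independently. For submodular $h$, Feige, Mirrokni, and Vondrák [2011, Lemma 2.3] show that

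$$\mathbb E\,h(X\cup Y)\ge(1-a)(1-b)h(\emptyset)+a(1-b)h(A)+(1-a)b\,h(B)+ab\,h(A\cup B).$$

If $h$ is also monotone and nonnegative, this gives

$$\mathbb E\,h(X\cup Y)\ge a\,h(A)+(1-a)b\,h(B).\tag{2}$$

We also use the Efron–Stein inequality [Boucheron et al., 2013, Theorem 3.1]. If $Z$ is a function of independent variables and $Z_j$ is any function of all but the $j$-th variable, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.

## 4 PROPOSED ALGORITHM

Bisection on the multiplier ends with two sets, one on each side of the threshold for $g$. We show that parts of these sets can be combined into a good solution.

### 4.1 MIXING TWO SOLUTIONS

The next lemma is the source of the three conditions in Eq. (1). The expressions in it come from Eq. (2) with $a+b=1$.

**Lemma 3.** *Let $(\sigma,\rho)\in\mathcal R$. Let $(f_A,g_A)$ and $(f_B,g_B)$ be nonnegative vectors with $f_A\ge1$, and suppose that some convex combination of them is at least $(1,1)$. Then there are $a,b\ge0$ with $a+b=1$ such that*

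$$af_A+b^2f_B\ge\sigma\quad\text{and}\quad bg_B+a^2g_A\ge\rho.\tag{3}$$

*Proof.* Eq. (1) implies $\sigma,\rho<1$. If $g_A\ge\rho$, take $a=1$. Otherwise $g_B\ge1$, and if $f_B\ge\sigma$ we take $a=0$. We may therefore assume $g_A<\rho$ and $f_B<\sigma$.

The given convex combination puts a weight $t\in(0,1)$ on the first vector, and

$$t(f_A-1)\ge(1-t)(1-f_B),\qquad(1-t)(g_B-1)\ge t(1-g_A).$$

Put $x=(f_A-1)/(1-f_B)$ and $y=(g_B-1)/(1-g_A)$. These numbers are positive, and

$$\frac1{1+x}+\frac1{1+y}\le t+(1-t)=1.\tag{4}$$

Suppose that Eq. (3) has no solution. Its two inequalities then define disjoint closed sets of values of $a$, containing $1$ and $0$ respectively. Since $[0,1]$ is connected, both inequalities fail at some $a\in(0,1)$. For this $a$,

$$x<\frac{\sigma-a-b^2f_B}{a(1-f_B)}\le\max\Big\{\frac\sigma a-1,\ \frac b{\hat\sigma}-1\Big\}.$$

The last step holds because the middle expression is monotone in $f_B\in[0,\sigma]$, and the two terms are its values at the endpoints. Symmetrically, $y<\max\{\rho/b-1,\ a/\hat\rho-1\}$. Eq. (4) now gives

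$$\min\Big\{\frac a\sigma,\frac{\hat\sigma}b\Big\}+\min\Big\{\frac b\rho,\frac{\hat\rho}a\Big\}<1.$$

However, by Eq. (1) and the AM–GM and Cauchy–Schwarz inequalities, all four possible sums are at least one:

$$\frac a\sigma+\frac b\rho\ge1,\qquad \frac a\sigma+\frac{\hat\rho}a\ge2\sqrt{\frac{\hat\rho}\sigma}\ge1,$$

$$\frac{\hat\sigma}b+\frac b\rho\ge2\sqrt{\frac{\hat\sigma}\rho}\ge1,\qquad\frac{\hat\sigma}b+\frac{\hat\rho}a\ge\big(\sqrt{\hat\sigma}+\sqrt{\hat\rho}\big)^2\ge1.$$

This is a contradiction. □

### 4.2 ALGORITHM DESCRIPTION

Algorithm 1 cuts four answers of the oracle into a constant number of blocks and searches their unions.

**Algorithm 1** Lagrangian bisection with recombination.

*Input:* $f,g,\beta,k$, a target $\rho$, and an accuracy $\epsilon\in(0,1)$.

1. Set $\gamma=1/\lceil6/\epsilon\rceil$ and $T=4/\gamma^3$. If $k<T/\gamma$, solve the instance by enumeration.
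2. Obtain maximizers $O_f$ of $f$ and $O_g$ of $g$ from the oracle. If $f(O_f)=0$, return $O_g$. If $g(O_f)\ge\beta g(O_g)$, return $O_f$.
3. Rescale so that $\mathrm{OPT}_f=\mathrm{OPT}_g=1$. Set $(w_A,A)=(0,O_f)$ and $(w_B,B)=(1,O_g)$.
4. While $w_B-w_A>\gamma^2/2$, set $w=(w_A+w_B)/2$ and obtain a maximizer $S$ of $(1-w)f+wg$. If $g(S)<\beta$, set $(w_A,A)=(w,S)$. Otherwise set $(w_B,B)=(w,S)$.
5. Partition each of $O_f,O_g,A,B$ into $T$ blocks of size at most $\lceil k/T\rceil$.
6. Among the unions $S$ of blocks with $|S|\le k$ and $g(S)\ge(\rho-\epsilon)\beta$, choose one that maximizes $f$. Pad it to size $k$ and return it.

**Theorem 4.** *Let $(\sigma,\rho)\in\mathcal R$ and $\epsilon\in(0,1)$. Given a Lagrangian oracle, Algorithm 1 returns a $[\sigma-\epsilon,\rho-\epsilon]$-approximation to every* SMSC *instance with $\mathcal O(\log(2/\epsilon))$ oracle calls. For some $k_0=\mathcal O(\epsilon^{-4})$, it uses $2^{\mathcal O(\epsilon^{-3})}$ function evaluations if $k\ge k_0$, and $\mathcal O(n^{k_0})$ otherwise.*

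*Proof.* The counts are immediate with $k_0=T/\gamma$, and any set returned in Step 1 or 2 is optimal. Assume that Step 3 is reached, and put $v^*=f(S^*)$ after rescaling. It suffices to exhibit a union of blocks of size at most $k$ with $f\ge(\sigma-6\gamma)v^*$ and $g\ge(\rho-6\gamma)\beta$. Any $(1-\gamma)T$ blocks contain at most $(1-\gamma)(k+T)\le k$ elements.

*Small targets.* When a set is cut into $T$ blocks, the first $j$ blocks in greedy order have at least a $j/T$ fraction of its value. If $v^*<\gamma$, take $\gamma T$ such blocks from $O_f$ and $(1-2\gamma)T$ from $O_g$. Their union has $f\ge\gamma>v^*$ and $g\ge1-2\gamma$, which suffices. The case $\beta<\gamma$ is symmetric. From now on $v^*,\beta\ge\gamma$, and we write $\bar f=f/v^*$ and $\bar g=g/\beta$.

*The two final answers.* The set $A$ maximizes $(1-w_A)f+w_Ag$, where $w_A<1$, and $g(A)<\beta\le g(S^*)$. Hence $\bar f(A)\ge1>\bar g(A)$. If $\bar f(B)\ge1$, then $B$ itself suffices. Otherwise $\bar f(B)<1\le\bar g(B)$. The segment between $(\bar f(A),\bar g(A))$ and $(\bar f(B),\bar g(B))$ then contains a point $(\kappa,\kappa)$.

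Put $w=w_A$ and $M=(1-w)v^*+w\beta\ge\gamma$. Changing the weight from $w_A$ to $w_B$ changes the score of a size-$k$ set by at most $\gamma^2/2$. Thus both $S=A$ and $S=B$ satisfy

$$(1-w)f(S)+wg(S)\ge M-\gamma^2\ge(1-\gamma)M.$$

It follows that $\kappa\ge1-\gamma$. Apply Lemma 3 to the two vectors divided by $1-\gamma$, and let $a,b$ be the resulting weights.

*Rounding.* Regard $\bar f$ and $\bar g$ as monotone submodular functions on the $2T$ blocks of $A$ and $B$. We first set aside the blocks of large marginal value, as Udwani [2018] does for elements. Start with $H=\emptyset$. While some $h\in\{\bar f,\bar g\}$ has $h(H)<1$ and some block increases $h(H)$ by more than $\gamma^2/2$, add that block to $H$. At the end, $|H|\le4/\gamma^2=\gamma T$.

Let $X$ contain each block of $A$ with probability $(1-3\gamma)a$ and each block of $B$ with probability $(1-3\gamma)b$, independently. By Chebyshev's inequality,

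$$\Pr\big[|X|>(1-2\gamma)T\big]\le\frac1{\gamma^2T}<\frac14.$$

Let $(h,c)$ be $(\bar f,\sigma)$ or $(\bar g,\rho)$, and put $Z=h(H\cup X)$. If $h(H)\ge1$, then $Z\ge c$ always. Otherwise, Eqs. (2) and (3) give

$$\mu\triangleq\mathbb EZ\ge(1-3\gamma)(1-\gamma)c\ge c-4\gamma.$$

For $Z_j=h(H\cup(X\setminus\{j\}))$, submodularity gives $0\le Z-Z_j\le\gamma^2/2$ and $\sum_j(Z-Z_j)\le Z$. The Efron–Stein inequality therefore yields $\operatorname{Var}Z\le\gamma^2\mu/2$.

The gap $\Delta=\mu-(c-6\gamma)$ is at least $\max\{2\gamma,\mu-1\}$, and hence also at least $\gamma\mu$. Thus $\Delta^2\ge2\gamma^2\mu$, and Chebyshev's inequality gives $\Pr[Z<c-6\gamma]\le1/4$.

The three failure probabilities sum to less than one. So for some $X$, the collection $H\cup X$ has at most $(1-\gamma)T$ blocks and meets both targets. □

## 5 MATCHING LOWER BOUND

We use exponentially many candidate sets. Each candidate favors either $f$ or $g$, except for one whose values are a convex combination of these two types. A convex query can prefer the exceptional candidate only if it would also prefer one of the two ordinary types in the same position. This makes the exceptional candidate hard to find. The main work is to realize the candidates by submodular functions under which no mixture of ordinary candidates is a good solution.

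### 5.1 SUBMODULAR FUNCTIONS WITH PRESCRIBED HEIGHTS

**Lemma 5.** *For every $\epsilon\in(0,1)$, there are $\eta>0$ and an integer $d$ with the following property. Let $C_1,\dots,C_N\subseteq V$ be size-$k$ sets with $|C_i\cap C_j|\le\eta k$ for $i\ne j$. Then there are monotone submodular functions $h_\theta:2^V\to[0,1]$, indexed by $\theta\in[0,1]^N$, such that:*

*(a) For each $S\subseteq V$ there is a set $I(S)\subseteq[N]$ of size at most $d$ such that $h_\theta(S)$ depends only on $(\theta_i)_{i\in I(S)}$. Moreover, $h_\theta(S)$ is affine in each $\theta_i$.*

*(b) $h_\theta(C_i)\ge\theta_i$ for every $i$.*

*(c) For each size-$k$ set $S$ there are $r,b_1,\dots,b_N\ge0$, independent of $\theta$ and summing to one, such that*

$$\Big|\,1-h_\theta(S)-\mathrm e^{-r}\prod_i(1-\theta_ib_i)\Big|\le\epsilon.$$

*Proof.* We first treat $\theta=z\in\{0,1\}^N$. We start from a product formula that is submodular for disjoint sets $C_i$, and then add two corrections for the intersections.

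Let $\delta=1/\lceil8/\epsilon\rceil$. Choose an integer $L\ge1$ with $\mathrm e^{1-\delta L}\le\delta$, and put $d=4(L+3)/\delta$. We will take $\eta\le1/d^2$ sufficiently small. Throughout this proof, the constants in $\mathcal O(\cdot)$ depend only on $\delta$.

*Step 1: profiles.* For $\zeta\in\{0,1\}$ and $\tau\in[\delta,\delta+\delta^2]$, let

$$P_{\zeta,\tau}(a)=\mathrm e^{-\min\{a,\tau\}}\big(1-\zeta(a-\tau)^+\big).$$

This function is convex and nonincreasing in $a$. Let $P_\zeta$ be its average over $\tau$ with respect to a fixed smooth density supported in $[\delta,\delta+\delta^2]$. Then $P_\zeta$ is smooth, convex, and nonincreasing, and it equals $\mathrm e^{-a}$ for $a\le\delta$. For $a\in[0,1]$,

$$0\le P_\zeta(a)\le\mathrm e^{-\delta a},\qquad|P_\zeta(a)-P_{\zeta,\delta}(a)|\le\delta^2,\qquad P_1(1)\le2\delta.\tag{5}$$

The middle bound holds because $P_{\zeta,\tau}(a)$ is $1$-Lipschitz in $\tau$. Define

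$$\phi_i(a)=\mathrm e^aP_{z_i}(a),\qquad\psi_i(a)=-\mathrm e^aP'_{z_i}(a)=\phi_i(a)-\phi_i'(a).$$

Both are nonnegative on $[0,1]$ and equal to one for $a\le\delta$.

*Step 2: few candidates matter at any point.* For $x\in[0,1]^V$, put

$$s=\frac1k\sum_{v\in V}x_v,\qquad a_i=\frac1k\sum_{v\in C_i}x_v,\qquad D_v=k\frac\partial{\partial x_v}.$$

We work on the domain $s\le L+2$. Since $j\le1+\binom j2$ for every integer $j\ge0$, each $J\subseteq[N]$ satisfies

$$\sum_{i\in J}a_i\le s+\binom{|J|}2\eta.\tag{6}$$

Hence $I(x)=\{i:a_i\ge\delta/4\}$ has fewer than $d$ members. Indeed, $d$ members would contribute at least $L+3$ to the left side of Eq. (6), while the right side would be less than $L+3$.

Call $C_i$ *active* at $x$ if $a_i\ge\delta$. Call an element *crowded* if it lies in at least two active sets. At most $d^2\eta k$ elements lie in two sets indexed by $I(x)$, and these include all crowded elements.

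*Step 3: correcting first derivatives.* Define

$$U=\mathrm e^{-s}\prod_i\phi_i(a_i),\qquad m_v=\mathrm e^{-s}\prod_{i:\,v\in C_i}\psi_i(a_i)\prod_{i:\,v\notin C_i}\phi_i(a_i),\qquad c_v=m_v+D_vU.$$

Near any point, these are smooth functions of $s$ and at most $d$ of the $a_i$, built from the two fixed profiles. They and their $D$-derivatives of order at most two are therefore $\mathcal O(1)$.

If $v$ is not crowded at $x$, then two facts hold.

- The function $c_v$ vanishes near $x$. This follows from $\psi_i=\phi_i-\phi_i'$, because all but at most one of the sets containing $v$ have $a_i<\delta$.
- For every $u$, we have $D_vm_u\le0$ at $x$. If $v$ lies in no active set, then $D_vm_u=-m_u$. Otherwise $v$ lies in exactly one active set $C_j$. Write $m_u$ as the product of $\mathrm e^{-(s-a_j)}$, the factors with $i\ne j$, and either $P_{z_j}(a_j)$ or $-P'_{z_j}(a_j)$. All factors are nonnegative. The last is nonincreasing, and $D_v$ annihilates the others at $x$.

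Set $G=1-U+\frac1k\sum_vx_vc_v$. Near $x$, only the elements crowded at $x$ contribute to the sum. Differentiating gives

$$G=1-U+\mathcal O(\eta),\qquad D_uG=m_u+\mathcal O(\eta),$$

$$D_vD_uG=D_vm_u+D_uc_v+\mathcal O(\eta).$$

By the two facts, $D_vD_uG\le\mathcal O(\eta)$ if $v$ is not crowded. By symmetry of mixed derivatives, the same holds if $u$ is not crowded. Hence there is a constant $K\ge0$, depending only on $\delta$, such that

$$D_uD_vG\le K\cdot\mathbf 1[u\text{ and }v\text{ are crowded}]+\mathcal O(\eta).\tag{7}$$

*Step 4: correcting second derivatives.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,\delta/2]$ and one on $[\delta,\infty)$. Define

$$\omega_v=\sum_{i<j:\ v\in C_i\cap C_j}\chi(a_i)\chi(a_j),\qquad W=\frac1k\sum_vx_v\omega_v.$$

Each $\omega_v$ is nonnegative, and $\omega_v\ge1$ when $v$ is crowded. All but $d^2\eta k$ of these functions vanish near $x$. The others, and their $D$-derivatives of order at most two, are $\mathcal O(1)$. Thus $W=\mathcal O(\eta)$, $D_uW=\omega_u+\mathcal O(\eta)$, and $D_uD_vW=\mathcal O(1)$. Consequently,

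$$D_u(W^2)=\mathcal O(\eta),\qquad D_uD_v(W^2)=2\omega_u\omega_v+\mathcal O(\eta).\tag{8}$$

Now let

$$F=G-KW^2+\delta(1-\mathrm e^{-s}).$$

From $m_u\ge0$ and Eqs. (7) and (8), we obtain

$$D_uF\ge\delta\mathrm e^{-L-2}-\mathcal O(\eta),\qquad D_uD_vF\le-\delta\mathrm e^{-L-2}+\mathcal O(\eta).$$

Fix $\eta$ so small that, on the whole domain, $D_uF\ge0$, $D_uD_vF\le0$, and

$$1-U-\delta\le F\le1-U+2\delta.\tag{9}$$

Note that $F(0)=0$. Integrating along edges and two-dimensional faces of the cube shows that $S\mapsto F(\mathbf 1_S)$ is monotone and submodular among sets of size at most $(L+2)k$.

*Step 5: large sets.* Define

$$h_z(S)=\begin{cases}\min\{1,\ F(\mathbf 1_S)/(1-2\delta)\}&\text{if }|S|\le Lk,\\ 1&\text{otherwise.}\end{cases}$$

Eqs. (5) and (6) give $U\le\exp(-s+(1-\delta)(s+1))\le\mathrm e^{1-\delta s}$. By Eq. (9), we therefore have $F\ge1-2\delta$ for $L\le s\le L+2$. So the first formula for $h_z$ remains valid up to size $(L+2)k$.

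Consider the inequalities for adding one or two elements to a set $S$. If $|S|\le Lk$, they hold because truncation preserves monotone submodularity. If $|S|>Lk$, every value involved is one. Thus $h_z$ is monotone and submodular on $2^V$.

*Step 6: the three properties.* The value $h_z(S)$ depends only on the coordinates in $I(S)$, where we put $I(S)=I(\mathbf 1_S)$ for $|S|\le Lk$ and $I(S)=\emptyset$ otherwise.

At $x=\mathbf 1_{C_i}$ we have $I(x)=\{i\}$, so both corrections vanish. If $z_i=1$, then $F\ge1-P_1(1)\ge1-2\delta$, and hence $h_z(C_i)=1$.

For $|S|=k$, put $J=\{i:a_i>\delta\}$, $b_i=(a_i-\delta)^+$, and $r=1-\sum_ib_i$. Since $|J|\le d$, Eq. (6) gives $|J|\le2/\delta$ and

$$r\ge|J|\delta-\binom{|J|}2\eta\ge0.$$

Moreover,

$$U=\exp\Big(\sum_{i\in J}a_i-1\Big)\prod_{i\in J}P_{z_i}(a_i),$$

and the exponential factor is less than two. Replacing each $P_{z_i}$ by $P_{z_i,\delta}$ turns this expression into $\mathrm e^{-r}\prod_i(1-z_ib_i)$. By Eq. (5), the change is at most $2|J|\delta^2\le4\delta$. Eq. (9) adds an error of at most $2\delta$, and so does the rescaling in Step 5. Hence (c) holds for $h_z$ with error $8\delta\le\epsilon$.

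Finally, for general $\theta$, let $h_\theta=\mathbb E\,h_z$, where the $z_i$ are independent Bernoulli variables with means $\theta_i$. This function is monotone and submodular, and (a)–(c) follow by taking expectations. □

### 5.2 HARD INSTANCES

A *type* is a point of $[0,1]^2$. Assigning a type $(\theta_i,\theta_i')$ to each candidate $C_i$ defines the pair $f=h_\theta$, $g=h_{\theta'}$. We use two ordinary types

$$\mathsf A=(1,\ell_g),\qquad\mathsf B=(\ell_f,1),$$

and an exceptional type $\star=(\mu_f,\mu_g)$ on the segment between them.

Suppose that all types are ordinary and $|S|=k$. In Lemma 5(c), let $a$ and $b$ be the sums of the $b_i$ over candidates of type $\mathsf A$ and $\mathsf B$, respectively. Then $a+b+r=1$. Applying $\prod_i(1-t_i)\ge1-\sum_it_i$ within each type gives

$$f(S)\le1-U_f+\epsilon,\qquad g(S)\le1-U_g+\epsilon,\tag{10}$$

where

$$U_f=(1-a)(1-\ell_fb)\,\mathrm e^{-r},\qquad U_g=(1-b)(1-\ell_ga)\,\mathrm e^{-r}.$$

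**Lemma 6.** *For each $(\sigma,\rho)\in(0,1]^2\setminus\mathcal R$, there are types $\mathsf A,\mathsf B,\star$ as above with $\mu_f,\mu_g\in(0,1)$, and numbers $\sigma_0<\sigma$ and $\rho_0<\rho$, such that all $a,b,r\ge0$ with $a+b+r=1$ satisfy*

$$1-U_f\le\sigma_0\mu_f\quad\text{or}\quad1-U_g\le\rho_0\mu_g.\tag{11}$$

*If $\sigma,\rho>4/5$, we may take $\mathsf A=(1,\frac23)$, $\mathsf B=(\frac23,1)$, and $\star=(\frac56,\frac56)$.*

*Proof.* Both $U_f$ and $U_g$ are log-concave on the triangle of triples $(a,b,r)$. Each alternative in Eq. (11) therefore defines a convex set. It suffices to cut the triangle into two polygons and check their vertices.

*Case 1: $\sigma>4\hat\rho$.* Choose $t$ with $2\hat\rho<t<\sigma/2$, so that $0<t<1/2$. Set

$$\ell_f=0,\qquad\ell_g=\frac1{1+t},\qquad\star=\frac{\mathsf A+\mathsf B}2=\Big(\frac12,\frac{2+t}{2+2t}\Big).$$

Put $\sigma_0=2t<\sigma$ and $\rho_0=2/(2+t)<\rho$. Then Eq. (11) reads

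$$U_f\ge1-t\quad\text{or}\quad U_g\ge\frac t{1+t}.$$

Let $r_0=-\ln(1-t)<1$. Cut the triangle along the segment from $E_1=(t,1-t,0)$ to $E_2=(0,1-r_0,r_0)$.

One piece has vertices $(0,1,0),E_1,E_2$, where $U_f$ equals $1$, $1-t$, and $1-t$. The other has vertices $(1,0,0),E_1,E_2,(0,0,1)$, where $U_g$ equals

$$\frac t{1+t},\qquad\frac t{1+t},\qquad r_0(1-t),\qquad\frac1{\mathrm e}.$$

We have $1/\mathrm e>1/3>t/(1+t)$. Also,

$$r_0=\sum_{j\ge1}\frac{t^j}j\ge\frac t{1-t/2}\ge\frac t{1-t^2},$$

so $r_0(1-t)\ge t/(1+t)$. This proves Eq. (11).

*Case 2: $\rho>4\hat\sigma$.* Exchange the two coordinates in Case 1.

*Case 3: neither of the above.* Then $\sqrt{\hat\sigma}+\sqrt{\hat\rho}<1$. With $y=\sqrt{\hat\sigma}$, the inequality $\sigma\le4\hat\rho$ gives

$$1\le4\hat\rho(1+\hat\sigma)<4(1-y)^2(1+y^2).$$

The right side is decreasing on $[0,1]$ and is below one at $y=0.57$. Hence $\sqrt{\hat\sigma}<0.57$, and symmetrically $\sqrt{\hat\rho}<0.57$. We can therefore choose $t,t'\le0.58$ with $t+t'=1$, $t>\sqrt{\hat\sigma}$, and $t'>\sqrt{\hat\rho}$. Set

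$$\ell_f=\frac1{1+t},\qquad\ell_g=\frac1{1+t'},\qquad\star=t\mathsf A+t'\mathsf B=\Big(\frac{1+t^2}{1+t},\frac{1+t'^2}{1+t'}\Big).$$

Put $\sigma_0=1/(1+t^2)<\sigma$ and $\rho_0=1/(1+t'^2)<\rho$. Then Eq. (11) reads

$$U_f\ge\frac t{1+t}\quad\text{or}\quad U_g\ge\frac{t'}{1+t'}.$$

Both inequalities hold with equality at $(t',t,0)$. Both hold at $(0,0,1)$, because $0.58/1.58<1/\mathrm e$. Cut the triangle along the segment between these points. The first inequality holds at the remaining vertex $(0,1,0)$ of one piece. The second holds at the remaining vertex $(1,0,0)$ of the other. This proves Eq. (11).

Whenever $\sigma,\rho>4/5$, the last construction applies with $t=t'=1/2$, which gives the stated types. □

### 5.3 CONVEX QUERIES CANNOT FIND THE EXCEPTIONAL SET

**Theorem 7.** *For each $(\sigma,\rho)\in(0,1]^2\setminus\mathcal R$, there are $\beta\in(0,1)$ and $c>0$ such that the following holds for infinitely many $n$. Suppose that a randomized algorithm accesses $f$ and $g$ only through at most $Q$ adaptive convex queries of width at most $p$. If it returns a $[\sigma,\rho]$-approximation with probability at least $1/2$ on every $n$-element* SMSC *instance with threshold $\beta$, then $pQ\ge2^{cn}$. If $\sigma,\rho>4/5$, this holds with $\beta=5/6$.*

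*Proof.* Take the types from Lemma 6 and set $\beta=\mu_g$. Choose

$$0<\epsilon<\min\{(\sigma-\sigma_0)\mu_f,\ (\rho-\rho_0)\mu_g\},$$

and take $\eta$ and $d$ from Lemma 5.

*The candidates.* Let $k$ be large, $q=\lceil2/\eta\rceil$, and $V=[k]\times[q]$. By Hoeffding's inequality, the graphs of two independent random maps $[k]\to[q]$ share more than $\eta k$ elements with probability at most $\mathrm e^{-\eta^2k/2}$. A union bound gives $N=\lfloor\mathrm e^{\eta^2k/4}\rfloor=2^{\Omega(n)}$ sets to which Lemma 5 applies.

Choose $i\in[N]$ uniformly and give $C_i$ type $\star$. Give every other candidate type $\mathsf A$ or $\mathsf B$, independently and uniformly. By fixing its random bits, we may assume that the algorithm is deterministic and succeeds with probability at least $1/2$ on this distribution.

*A successful output involves $i$.* Except with probability $2^{1-N}$, some candidate has type $\mathsf B$, and then $\mathrm{OPT}_g=1$. By Lemma 5(b), $C_i$ is feasible and $f(S^*)\ge\mu_f$. A successful output $S$ must therefore have $f(S)\ge\sigma\mu_f$ and $g(S)\ge\rho\mu_g$.

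If $i\notin I(S)$, these two values stay the same when $C_i$ is given an ordinary type. Eqs. (10) and (11) then give $f(S)<\sigma\mu_f$ or $g(S)<\rho\mu_g$. Thus success requires $i\in I(S)$.

*Comparing three runs.* Say that a run *touches* $j$ if $j\in I(S)$, where $S$ is its output or one of the sets in an option returned to it. Every run touches at most $d(pQ+1)$ indices.

Fix $i$ and all the other types. Consider the three runs in which $C_i$ has type $\mathsf A$, $\mathsf B$, and $\star$. We claim that if neither of the first two runs touches $i$, then all three runs coincide.

Suppose that they agree so far, so that they ask the same query. Let $o_{\mathsf A}$ and $o_{\mathsf B}$ be the options returned in the first two runs. Neither involves $i$, so each has the same function values and the same score in all three instances. Each scores at least as much as the other, so their scores are equal. The tie-breaking rule then forces $o_{\mathsf A}=o_{\mathsf B}$. Call this option $o$.

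Now take any other option $o'$. By Lemma 5(a), its vector of function values under $\star$ is a convex combination of its vectors under $\mathsf A$ and $\mathsf B$. By convexity, its score under $\star$ is at most the larger of its other two scores. That number is at most the score of $o$, and it is strictly smaller if $o'$ precedes $o$. Hence the third run also receives $o$, with the same values. The claim follows by induction.

*Counting.* Let $\pi_{\mathsf A}$ and $\pi_{\mathsf B}$ be the probabilities that the first and the second run touch $i$. If $C_i$ receives a uniformly random ordinary type, the resulting instance is independent of $i$. Therefore

$$\frac{\pi_{\mathsf A}+\pi_{\mathsf B}}2\le\frac{d(pQ+1)}N.$$

By the claim, the run with type $\star$ touches $i$ with probability at most $\pi_{\mathsf A}+\pi_{\mathsf B}$. We conclude that

$$\frac12\le\frac{2d(pQ+1)}N+2^{1-N},$$

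and so $pQ\ge2^{cn}$ for some $c>0$ and all large $k$. □

## 6 CONCLUSION

We determined, up to an arbitrarily small constant loss, which bi-criteria guarantees for SMSC an exact Lagrangian oracle can provide for all $\beta$. Bisection followed by recombination is optimal, and convex queries of polynomial width cannot improve on it. A black-box reduction with the near-optimal guarantee of Ohsaka and Matsuoka [2021] must therefore go beyond such queries, as truncation does.

Our lower bound chooses $\beta$ according to the target guarantee, so the exact region for each fixed $\beta$ is not settled here. It would also be interesting to find the optimal trade-off for three or more objectives.

## References

Ashwinkumar Badanidiyuru, Shahar Dobzinski, and Sigal Oren. Optimization with demand oracles. In *EC*, 2012. arXiv:1107.2869.

Maria-Florina Balcan and Nicholas J. A. Harvey. Learning submodular functions. In *STOC*, 2011.

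Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Chandra Chekuri, Jan Vondrák, and Rico Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010. See also arXiv:0909.4348.

Shahar Dobzinski and Jan Vondrák. Communication complexity of combinatorial auctions with submodular valuations. In *SODA*, 2013.

Uriel Feige, Vahab S. Mirrokni, and Jan Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4):1133–1153, 2011.

Andreas Krause, H. Brendan McMahan, Carlos Guestrin, and Anupam Gupta. Robust submodular observation selection. *J. Mach. Learn. Res.*, 9:2761–2801, 2008.

George L. Nemhauser and Laurence A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 3(3):177–188, 1978.

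Naoto Ohsaka and Tatsuya Matsuoka. Approximation algorithm for submodular maximization under submodular cover. In *UAI*, PMLR 161, pages 792–801, 2021.

R. Ravi and Michel X. Goemans. The constrained minimum spanning tree problem. In *SWAT*, 1996.

Fabian Spaeh and Atsushi Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

Rajan Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In *NeurIPS*, 2018. arXiv:1711.06428.

Jan Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 42(1):265–304, 2013.

Yanhao Wang, Yuchen Li, Francesco Bonchi, and Ying Wang. Balancing utility and fairness in submodular maximization. arXiv:2211.00980, 2022.
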